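\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\W}[1]{\ensuremath{\mathrm{W}[#1]}}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\Forb}{\mathrm{Forb}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Sel}[1]{\ensuremath{\mathrm{SEL}_{#1}}}

\title{The Parameterized Complexity of Minimal Norm Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a conditional norm misjudges some recorded runs of a multi-agent system, one would like to repair it with few changes. This problem is NP-hard, but the known proof allows enough changes to rewrite the norm completely, so it cannot tell one measure of change from another. We determine the complexity of revising a single prohibition or obligation when the number of changes is the parameter. The problem is \W3-complete if a change flips the value of one formula at one state. It is \W4-complete if a change inserts, deletes or substitutes one symbol of a fully parenthesised formula, which may have any depth. The two problems become \W2-complete and \W3-complete when the deadline of the prohibition, or the obliged formula of the obligation, is held fixed. If a change adds or removes an arbitrary disjunct of a formula in disjunctive normal form, the problem is NP-complete already for one change.
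\end{abstract}

\section{Introduction}

A conditional norm with a deadline tells the agents in a multi-agent system (MAS) that, once a condition holds, a certain kind of state must be reached or avoided before the deadline \cite{TDMT09}. Dell'Anna et al.\ \cite{DAL21} study how to obtain such a norm from execution traces, each labelled as meeting or missing the objective of the system. They prove that deciding whether some norm fits the labels is NP-complete. They also introduce \emph{minimal revision}, in which a norm is already in force and a fitting norm is sought within distance $m$ of it.

Their hardness proof for revision sets $m$ to the largest possible distance, which turns revision into synthesis. The way distance is measured then plays no role. However, the case that motivates revision is the opposite one: the norm is nearly right, and its users will accept only a few amendments. A small amendment may be one that affects few situations, or one that alters little of the wording. Does it matter computationally which of these is meant, and which part of the norm is open to amendment?

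In this paper, we answer both questions by taking $m$ as the parameter. The \emph{state distance} counts the states at which a formula of the norm changes its value. The \emph{symbol distance} is the edit distance between the formulas as written. We call the formula that can avert a violation the \emph{blocker}: it is the deadline of a prohibition and the obliged formula of an obligation. For both distances, both types of norm, and every nonempty set of revisable formulas, we show that minimal revision is complete for a level of the W-hierarchy (Table~\ref{tab:results}). Counting symbols instead of states raises the level by one, and so does allowing the blocker to change. Both choices therefore matter, provided these levels are distinct.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Blocker revisable & Blocker fixed & Traces of length at most $\ell$\\
\midrule
State distance & \W3-complete & \W2-complete & in \FPT\\
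Symbol distance & \W4-complete & \W3-complete & \W2-complete\\
\bottomrule
\end{tabular}
\caption{Minimal revision of one norm, parameterized by the distance. The set of propositions is part of the input. In the last column, $\ell\ge 2$ is fixed and all three formulas are revisable.}
\label{tab:results}
\end{table}

The upper bounds for the symbol distance hold for formulas of unbounded depth, where one might have expected hardness for every level. They rest on a decomposition of an edited formula into $O(m)$ parts whose behaviour can be tabulated in advance. The lower bounds in the first column hold even if the existing norm misclassifies just one trace. They also exclude fixed-parameter approximation with any ratio, unless the corresponding class equals \FPT. Two further results follow from the same arguments. Synthesising a norm with at most $m$ symbols is \W4-complete. And under the distance suggested in \cite{DAL21}, which counts added and removed disjuncts, revision with a revisable blocker is NP-complete for $m=1$.

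The closest earlier work is \cite{DAL21}. We borrow its device of enclosing a list of states between a detaching state and a closing state. Revisions of the individual formulas of a conditional norm are discussed in \cite{DDD18}, and a heuristic for revision from data is developed in \cite{DAD22}. We know of no earlier parameterized analysis of the problem. Repair under a syntactic distance has been studied for propositional theories in a query model \cite{GSST04}, for conjunctive queries \cite{CKL25}, and, from a parameterized viewpoint, for decision trees \cite{HSS25}. Learning small temporal formulas from traces is NP-hard in many settings \cite{FL21,BNR24}. The \W2-hardness of fitting a Boolean function of few variables to labelled assignments is known \cite{AKL09}, and our \W2 lower bounds are routine reductions of the same kind.

The higher levels are of separate interest, because few problems arising from applications are known to be complete for them. Chen and Zhang \cite{CZ05} give supply chain problems that are complete for \W3 and \W4. Bl\"asius et al.\ \cite{BFS21} prove that detecting inclusion dependencies is \W3-complete, and list the handful of other examples at that level. Bodlaender et al.\ \cite{BGP22} obtain the odd levels from structural parameters of constraint satisfaction. The only earlier application problem we know to be \W4-complete is that of Chen and Zhang.

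\section{Preliminaries}

This section defines norms and their revision, and sets out the tools from parameterized complexity that we use.

\subsection{Norms and Revision}

Let $L$ be a finite set of propositions. A \emph{formula} is a string generated by
\[
\phi ::= p \mid \top \mid \bot \mid \neg\phi \mid (\phi\wedge\phi) \mid (\phi\vee\phi) \qquad (p\in L),
\]
where each proposition is one symbol. Thus the conjunction $\bigwedge K$ of a set $K$ of $k\ge1$ propositions has $4k-3$ symbols. A \emph{state} is a truth assignment to $L$, and a \emph{trace} $\rho$ is a nonempty finite sequence of states $\rho[1],\rho[2],\ldots$ A \emph{sample} consists of finite sets $\Gamma_T$ of positive traces and $\Gamma_F$ of negative traces. We write $S$ for the set of states occurring in the sample.

The norms of \cite{DAL21} are prohibitions $(\phi_C,P(\phi_P),\phi_D)$ and obligations $(\phi_C,O(\phi_O),\phi_D)$, with condition $\phi_C$ and deadline $\phi_D$. To treat them together, we write a norm as $\langle\phi_C,\phi_E,\phi_B\rangle$, and call $\phi_E$ its \emph{end} and $\phi_B$ its \emph{blocker}. For a prohibition, $\phi_E=\phi_P$ and $\phi_B=\phi_D$. For an obligation, $\phi_E=\phi_D$ and $\phi_B=\phi_O$. We fix one of the two types throughout; every result holds for either choice.

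\begin{definition}[Violation]
A \emph{window} $w$ of a trace $\rho$ is an interval of positions $i,\ldots,j$ of $\rho$, with $i\le j$. Put $\first(w)=\rho[i]$ and $\last(w)=\rho[j]$. The \emph{scope} of $w$ is $\{\rho[l]: i<l<j\}$ for prohibitions and $\{\rho[l]: i\le l\le j\}$ for obligations. The window is \emph{open} if no state in its scope satisfies $\phi_B$. It is \emph{violating} if it is open, $\first(w)\models\phi_C$ and $\last(w)\models\phi_E$. A trace is \emph{violating} if it has a violating window.
\end{definition}

These are the state-based conditions of \cite[Sections 3.1 and 3.2]{DAL21}. A norm is \emph{correct} for a sample if all negative traces, and no positive traces, are violating. We allow $\Gamma_T$ and $\Gamma_F$ to overlap, in which case no norm is correct. Reversing all traces and exchanging $\phi_C$ with $\phi_E$ preserves correctness; we refer to this as \emph{symmetry}.

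\begin{definition}[Distances]
The \emph{state distance} between two formulas is the number of states in $S$ at which their values differ. Their \emph{symbol distance} $\lev$ is the least number of insertions, deletions and substitutions of single symbols that turn one into the other; the intermediate strings need not be formulas. The \emph{disjunct distance} between two formulas in disjunctive normal form, viewed as sets of disjuncts with $\bot$ as the empty set, is the size of their symmetric difference. The distance between two norms is the sum of the distances between corresponding formulas.
\end{definition}

Counting all assignments instead of those in $S$ would give the same revision problem, since a revision can keep the old values outside $S$.

\begin{definition}[Minimal Revision]
Fix a distance and a nonempty set $R\subseteq\{C,E,B\}$. The \emph{$R$-revision problem} is:
\begin{description}
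\item[Instance] A set $L$, a sample and a norm $\alpha=\langle\phi_C,\phi_E,\phi_B\rangle$ over $L$, and a number $m$.
\item[Parameter] $m$.
\item[Question] Is there a norm $\alpha'=\langle\phi'_C,\phi'_E,\phi'_B\rangle$ over $L$ such that
\begin{description}
\item[Dist] $\alpha'$ is within distance $m$ of $\alpha$, and $\phi'_Z=\phi_Z$ for all $Z\notin R$;
\item[Fit] $\alpha'$ is correct for the sample?
\end{description}
\end{description}
\end{definition}

We call a norm that satisfies \textbf{Dist} a \emph{candidate}. The case $m=0$ is decidable in polynomial time, so we assume $m\ge1$.

\subsection{Parameterized Complexity}

An \emph{fpt algorithm} runs in time $f(m)\,n^{O(1)}$ on inputs of size $n$, for some computable $f$. The problems solved by such algorithms form the class \FPT. The inclusions $\FPT\subseteq\W1\subseteq\W2\subseteq\cdots$ are believed to be strict. Completeness is under fpt many-one reductions. We use two standard characterisations; see \cite{DF95} and \cite[Chapter 7]{FG06}. An \emph{$h$-normalised} formula is a conjunction of disjunctions of conjunctions, and so on for $h$ levels, of literals.

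\begin{fact}\label{fact:wsat}
Let $h\ge2$. Deciding whether an $h$-normalised formula has a satisfying assignment with exactly $k$ true variables, with parameter $k$, is \W{h}-complete. This remains so if all literals are positive when $h$ is even, and if all literals are negative when $h$ is odd.
\end{fact}

\begin{fact}\label{fact:mc}
Let $h\ge2$. Deciding whether a finite relational structure satisfies a first-order sentence
\[
\exists x_1\cdots\exists x_r\,\forall y_1\,\exists y_2\cdots Q y_{h-1}\;\theta,
\]
where $\theta$ is quantifier-free and the quantifiers on the $y_i$ alternate, is \W{h}-complete. The parameter is the length of the sentence.
\end{fact}

For $h=2$, Fact~\ref{fact:wsat} gives the \W2-completeness of \emph{hitting set}: given a nonempty family of nonempty sets $T_a\subseteq V$, is there a set of at most $k$ elements that meets all of them? For $h=3,4$ we use partitioned versions. An instance of \Sel{h} consists of a set $V$ partitioned into nonempty classes $V_1,\ldots,V_k$, and an indexed family of subsets of $V$. The parameter is $k\ge1$. A \emph{transversal} is a set with exactly one element from each class. The question is whether some transversal $K$ satisfies
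\[
\Phi_3:\ \ \forall a\,\exists b\ \ K\cap T_{ab}=\emptyset,
\qquad\text{respectively}\qquad
\Phi_4:\ \ \forall a\,\exists b\,\forall d\ \ K\cap T_{abd}\neq\emptyset .
\]
Each index has a finite nonempty range, which may depend on the earlier indices.

\begin{lemma}\label{lem:sel}
\Sel3 is \W3-hard. \Sel4 is \W4-hard and NP-hard.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:wsat}, it is \W{h}-hard to decide whether some $k$-element subset of an unpartitioned set $U$ satisfies $\Phi_h$, where $1\le k\le|U|$. Put $V_i=U\times\{i\}$ and replace each set $T$ by $T\times\{1,\ldots,k\}$. A transversal satisfies the new condition iff its projection to $U$ satisfies the old one, and the projections are the nonempty sets of size at most $k$. This suffices for $\Phi_4$, which is preserved under supersets. For $\Phi_3$ we add, for all $u\in U$ and $i\ne j$, an index $a$ whose two sets are $\{(u,i)\}$ and $\{(u,j)\}$. The added conditions hold iff the projection has size $k$. Finally, the reduction takes polynomial time and $\Phi_4$ includes hitting set as a special case, so \Sel4 is NP-hard.
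\end{proof}

Our membership proofs follow one pattern. An \emph{encoding} of a revision problem is an fpt algorithm that computes a structure and a quantifier-free formula $\rel{Valid}(\bar x)$, with the following properties. The universe includes the traces, windows and states of the sample. Every tuple satisfying $\rel{Valid}$ describes a candidate, and every candidate agrees on $S$, formula by formula, with a described one. The encoding \emph{expresses} a statement about an object $y$ and the described candidate if it also computes a quantifier-free formula in $\bar x,y$ that is equivalent to the statement for valid $\bar x$. The lengths of all these formulas must be bounded by a computable function of $m$.

We omit $\bar x$ from the notation when convenient. Any relation of arity at most four that can be computed in fpt time may be added to the structure, and we do so without further comment.

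\begin{lemma}\label{lem:count}
A revision problem belongs to
\begin{enumerate}
\item[(i)] \W2, if some encoding expresses ``trace $y$ is violating'';
\item[(ii)] \W3, if some encoding expresses ``window $y$ is violating'';
\item[(iii)] \W4, if some encoding expresses ``state $y$ satisfies $\phi'_Z$'' for each $Z\in\{C,E,B\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rel{Neg}$, $\rel{Pos}$ and $\rel{PosWin}$ hold of the negative traces, the positive traces and the windows of positive traces. Let $\rel{Win}(y,y')$ say that $y'$ is a window of trace $y$. In each case we give a sentence stating that some candidate is correct, and apply Fact~\ref{fact:mc}. If $\theta$ expresses the statement in (i), the sentence is
\[
\exists\bar x\,\forall y\,\bigl[\rel{Valid}\wedge(\rel{Neg}(y)\to\theta(y))\wedge(\rel{Pos}(y)\to\neg\theta(y))\bigr].
\]
If $\theta$ expresses the statement in (ii), it is
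\[
\exists\bar x\,\forall y_1\exists y_2\,\bigl[\rel{Valid}\wedge(\rel{Neg}(y_1)\to \rel{Win}(y_1,y_2)\wedge\theta(y_2))\wedge(\rel{PosWin}(y_1)\to\neg\theta(y_1))\bigr].
\]
For (iii), let $\theta_C,\theta_E,\theta_B$ be the given formulas. Using relations between a window and its first state, its last state and the states in its scope, put
\[
\eta(y,z)=(\rel{First}(y,z)\to\theta_C(z))\wedge(\rel{Last}(y,z)\to\theta_E(z))\wedge(\rel{Scope}(y,z)\to\neg\theta_B(z)).
\]
A window $y$ is violating iff $\eta(y,z)$ holds for all $z$. The sentence is therefore
\begin{align*}
\exists\bar x\,\forall y_1\exists y_2\forall y_3\,\bigl[\rel{Valid}&\wedge(\rel{Neg}(y_1)\to \rel{Win}(y_1,y_2)\wedge\eta(y_2,y_3))\\
&\wedge(\rel{PosWin}(y_1)\to\neg\eta(y_1,y_2))\bigr].\qedhere
\end{align*}
\end{proof}

\section{Complexity of Semantic Revision}

In this section we use the state distance. A \emph{flip} is a pair $(Z,\sigma)\in R\times S$, and applying it reverses the value of $\phi_Z$ at $\sigma$. Every subset of $S$ is definable by a formula. Hence, up to agreement on $S$, the candidates correspond to the sets $\Delta$ of at most $m$ flips.

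We encode $\Delta$ by variables $x_1,\ldots,x_m$. The universe contains the flips and a dummy element. The formula $\rel{Valid}$ says that each $x_i$ is a flip or the dummy, and that no flip is repeated.

\subsection{Revisable Blocker}

We first isolate a construction that serves for both distances. A \emph{choice system} has a finite set $Q$ of \emph{options}, at least one \emph{conflict} and at least one \emph{demand}. A conflict is a subset of $Q$. A demand is a nonempty list of subsets of $Q$, called its \emph{alternatives}. A \emph{solution} is a set $Y\subseteq Q$ that includes some alternative of every demand and includes no conflict.

Take distinct states $s$, $t$ and $\sigma_q$ for $q\in Q$. Suppose that, among these states, a proposition $c$ is true only at $s$ and a proposition $e$ is true only at $t$. The \emph{block} of a set $\{q_1,\ldots,q_r\}\subseteq Q$ is the sequence $(s,\sigma_{q_1},\ldots,\sigma_{q_r},t)$. The sample of the choice system consists of:
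\begin{itemize}
\item for each demand, a negative trace that concatenates the blocks of its alternatives [one of these blocks must be open];
\item one positive trace $\rho^*$ that concatenates the blocks of all conflicts [none of these may be open];
\item as further positive traces, all two-state traces over these states except $(s,t)$ [a violating window must lead from $s$ to $t$].
\end{itemize}

\begin{lemma}\label{lem:choice}
The sample of a choice system has the following properties.
\begin{enumerate}
\item[(a)] The norm $\alpha_0=\langle c,e,\bot\rangle$ misclassifies $\rho^*$ and no other trace.
\item[(b)] Let $Y$ be a solution. If $\beta$ is false at $s$ and $t$, and is true at $\sigma_q$ exactly when $q\notin Y$, then $\langle c,e,\beta\rangle$ is correct.
\item[(c)] If any norm is correct, then the system has a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y\subseteq Q$ be arbitrary and let $\beta$ be as in (b). A violating window for $\langle c,e,\beta\rangle$ leads from $s$ to $t$, so no two-state trace other than $(s,t)$ is violating. In a concatenation of blocks, a window from $s$ to $t$ consists of one or more whole blocks, and it is open iff all their sets are included in $Y$. So the concatenation is violating iff the set of one of its blocks is included in $Y$. This proves (b), and the case $Y=Q$ proves (a).

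For (c), let $\langle\phi'_C,\phi'_E,\phi'_B\rangle$ be correct, and put $Y=\{q:\sigma_q\not\models\phi'_B\}$. The trace of any demand has a violating window $w$. The trace $(\first(w),\last(w))$ is then violating too, since for either type of norm the scope of its full window is included in the scope of $w$. It is therefore not positive, so it equals $(s,t)$. Hence $w$ contains a whole block. The states $\sigma_q$ of this block are in the scope of $w$, so the corresponding alternative is included in $Y$.

As there is at least one demand, this argument also shows that $s\models\phi'_C$ and $t\models\phi'_E$, and, for obligations, that neither $s$ nor $t$ satisfies $\phi'_B$. If $Y$ included a conflict, its block would therefore be a violating window of $\rho^*$. So $Y$ is a solution.
\end{proof}

\begin{theorem}\label{thm:state3}
If $B\in R$, then $R$-revision under the state distance is \W3-complete. Hardness holds even if the given norm misclassifies exactly one trace, and either some candidate is correct or no norm at all is correct.
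\end{theorem}
\begin{proof}
A window $w$ is violating iff the norm takes one prescribed truth value at each of the pairs $(C,\first(w))$, $(E,\last(w))$, and $(B,\sigma)$ for $\sigma$ in the scope of $w$. Let $\Req(w)$ contain those of these pairs at which $\alpha$ does not take the prescribed value, and let $\Forb(w)$ contain the others. After the flips in $\Delta$, the window is violating iff
\begin{equation}\label{eq:window}
\Req(w)\subseteq\Delta \quad\text{and}\quad \Forb(w)\cap\Delta=\emptyset .
\end{equation}
The second condition says that no $x_i$ is in $\Forb(w)$. The first says that, for some $r\le m$, we have $|\Req(w)|=r$ and exactly $r$ of the $x_i$ are in $\Req(w)$. Both are quantifier-free, using two binary membership relations and a unary relation for each $r$. Lemma~\ref{lem:count}(ii) gives membership in \W3.

For hardness we reduce from \Sel3. Form the choice system whose options are the elements of $V$, whose conflicts are $V_1,\ldots,V_k$, and which has for each $a$ a demand with alternatives $T_{ab}$. Let $L=V\cup\{c,e\}$. In the states $s$, $t$ and $\sigma_v$, the only true proposition is $c$, $e$ and $v$, respectively. The instance consists of the sample of this system, the norm $\alpha_0$ and $m=k$.

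Suppose a transversal $K$ satisfies $\Phi_3$. Then $V\setminus K$ is a solution, so $\langle c,e,\bigvee K\rangle$ is correct by Lemma~\ref{lem:choice}(b). Its state distance from $\alpha_0$ is $k$.

Conversely, suppose that some norm, at any distance, is correct. By Lemma~\ref{lem:choice}(c) there is a solution $Y$. No class $V_i$ is included in $Y$, so some transversal $K$ is disjoint from $Y$. For every $a$, some $T_{ab}$ is included in $Y$ and hence disjoint from $K$. Thus $K$ satisfies $\Phi_3$.
\end{proof}

\subsection{Fixed Blocker}

When the blocker is fixed, only two flips are relevant to each window. This lets us eliminate the quantifier over windows by means of representative families, a technique due to Monien \cite{Mon85}.

\begin{theorem}\label{thm:state2}
If $B\notin R$, then $R$-revision under the state distance is \W2-complete.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be a family of sets of size at most two. We first compute a subfamily $\mathcal F^*$ with fewer than $2^{m+1}$ members such that, whenever a set $\Delta$ of size at most $m$ is disjoint from some member of $\mathcal F$, it is disjoint from some member of $\mathcal F^*$. Build a tree whose nodes are labelled by sets, with root label $\emptyset$. At a node labelled $D$, choose a member $F\in\mathcal F$ disjoint from $D$, or stop if there is none. Put $F$ in $\mathcal F^*$ and, if $|D|<m$, create a child labelled $D\cup\{f\}$ for each $f\in F$. The tree has fewer than $2^{m+1}$ nodes.

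To check the property, let $\Delta$ be as stated, and take a deepest node whose label $D$ is included in $\Delta$. Some $F$ was chosen at this node. If $f\in F\cap\Delta$, then $f\notin D$, so $|D|<m$ and the child $D\cup\{f\}$ is included in $\Delta$. This is impossible, so $F$ is disjoint from $\Delta$.

Now only windows that are open for $\alpha$ can become violating. For such a window we may omit the pairs $(B,\sigma)$ from \eqref{eq:window}, after which $|\Req(w)|+|\Forb(w)|=2$. For a trace $\rho$, and for $x,x'$ that are flips or the dummy, let
\[
\mathcal F(\rho,x,x')=\{\Forb(w): w\text{ is an open window of }\rho\text{ and }\Req(w)\subseteq\{x,x'\}\}.
\]
Then $\rho$ is violating iff, for some $i,j\le m$, possibly equal, some member of $\mathcal F^*(\rho,x_i,x_j)$ is disjoint from $\Delta$. Number the members of each of these subfamilies. Let $\rel{Rep}_r(\rho,x,x')$ say that $\mathcal F^*(\rho,x,x')$ has an $r$th member, and let $\rel{Hit}_r(\rho,x,x',f)$ say that this member contains $f$. The formula
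\[
\bigvee_{i,j\le m}\ \bigvee_{r<2^{m+1}}\Bigl(\rel{Rep}_r(y,x_i,x_j)\wedge\bigwedge_{l\le m}\neg\rel{Hit}_r(y,x_i,x_j,x_l)\Bigr)
\]
expresses that trace $y$ is violating. Lemma~\ref{lem:count}(i) gives membership in \W2.

For hardness we reduce from hitting set. By symmetry, assume $C\in R$. Take a distinct state for each element of $V$, and for each $T_a$ a negative trace listing the states of its elements. There are no positive traces. Let $\alpha=\langle\bot,\top,\bot\rangle$ and $m=k$. Making the condition true at the states of a hitting set gives a correct norm. Conversely, the condition of a correct candidate is true at no more than $k$ states of $S$, and every negative trace contains one of them.
\end{proof}

\section{Complexity of Syntactic Revision}

We now use the symbol distance. A few symbol edits can change a formula's value at many states. They can also change its parse tree in many places. For example, let $u_i$ be the string ``$(p_i\wedge($'' and let $v_i$ be ``$\vee\, q_i))$''. In the formula $u_1\cdots u_n\,p_0\,v_n\cdots v_1$, the brackets of $u_i$ match those of $v_i$. After the eight symbols of $u_1$ and $v_n$ are deleted, the brackets of each remaining $u_i$ match those of $v_{i-1}$.

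\subsection{Evaluating an Edited Formula}

We show that the value of an edited formula can nevertheless be read from precomputed tables with $O(m)$ lookups. The idea of splitting a formula into subformulas with holes is familiar from parallel evaluation \cite{Bre74,Bus87}.

Let $\Pi$ consist of all single symbols and all contiguous substrings of $\phi_C$, $\phi_E$ and $\phi_B$, including the empty string $\varepsilon$. This set has polynomial size and is closed under taking substrings. A \emph{context} is a pair of strings $(u,v)$ such that $u\,\Box\,v$ is a formula when $\Box$ is treated as a fresh proposition. For any formula $\chi$, the string $u\chi v$ is then a formula. Its value at a state is that of $u\top v$ if $\chi$ is true there, and that of $u\bot v$ otherwise.

\begin{definition}[Template]
A \emph{template} is a derivation tree of the grammar
\[
\tau ::= x \mid x\,\tau\,x' \mid (\tau\wedge\tau)\mid(\tau\vee\tau),
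\]
where $x,x'$ stand for variables and no variable is repeated. Its \emph{size} is the number of rule applications. A \emph{filling} assigns a member of $\Pi$ to each variable, so that every variable from the first rule receives a formula and every pair from the second rule receives a context. Substituting these strings for the variables gives the formula \emph{spelled} by the filling.
\end{definition}

\begin{lemma}\label{lem:template}
Every formula $\psi$ within symbol distance $m$ of a member of $\Pi$ is spelled by a filling of a template of size at most $12m+1$.
\end{lemma}
\begin{proof}
In a concatenation of members of $\Pi$, an edit splits at most one member in two and adds at most one single symbol. Hence $\psi$ is a concatenation of at most $2m+1$ nonempty members of $\Pi$. Fix such a factorisation, and call the at most $2m$ boundaries between consecutive factors \emph{cuts}. A substring of $\psi$ with no cut strictly inside it belongs to $\Pi$.

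Let $\chi$ be an occurrence of a subformula of $\psi$ with $n$ cuts strictly inside it. We show by induction on $n$ that $\chi$ has a filled template of size $1$ if $n=0$, and of size at most $6n-2$ otherwise. The case $\chi=\psi$ gives the lemma.

If $n=0$, then $\chi\in\Pi$ and one variable suffices. Let $n\ge1$. Starting from $\chi$, move to an immediate subformula for as long as one of them has all $n$ cuts strictly inside it. Let $\chi'$ be the subformula reached, and write $\chi=u\chi'v$. Then $(u,v)$ is a context. Neither $u$ nor $v$ has a cut strictly inside it, so both belong to $\Pi$.

Since $\chi'$ contains a cut, it has the form $\neg\chi_1$, $(\chi_1\wedge\chi_2)$ or $(\chi_1\vee\chi_2)$. Each $\chi_i$ has fewer than $n$ cuts strictly inside it, and together they have at most $n$. Take filled templates for the $\chi_i$ by induction. One more rule produces $\chi'$, where for a negation we use the context $(\neg,\varepsilon)$. A further rule, with the context $(u,v)$, produces $\chi$. If two of the $\chi_i$ contain cuts, the size is at most $2+(6n-4)$. If exactly one does, it is at most $2+1+(6(n-1)-2)$. If none does, it is at most $4$. Each bound is at most $6n-2$.
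\end{proof}

A small template may also spell a formula that is far from the original. The encoding must therefore check the distance as well as evaluate the result.

\begin{lemma}\label{lem:encoding}
For every $R$, the $R$-revision problem under the symbol distance has an encoding that expresses ``state $y$ satisfies $\phi'_Z$'' for each $Z\in\{C,E,B\}$.
\end{lemma}
\begin{proof}
For any strings $\phi,u_1,\ldots,u_r$ we have
\begin{equation}\label{eq:split}
\lev(\phi,u_1\cdots u_r)=\min_{\phi=z_1\cdots z_r}\ \sum_{j=1}^r\lev(z_j,u_j),
\end{equation}
where the $z_j$ may be empty. Editing the parts separately shows that the left side is at most the right. Splitting an optimal alignment at the boundaries of the $u_j$ shows the converse.

The \emph{tokens} of a template are its variables, brackets and connectives, read from left to right. A \emph{plan} specifies, for each $Z\in R$, a template $\tau_Z$ of size at most $12m+1$ and an integer $\delta_{Z,j}\ge0$ for the $j$th token of $\tau_Z$, such that $\sum_{Z,j}\delta_{Z,j}\le m$. The templates of a plan have disjoint variables, named in a fixed way. The plans can be listed in time depending only on $m$.

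Add to the universe the plans, the members of $\Pi$, and the integers from $0$ to $\max_Z|\phi_Z|$. Let $\pi$ be a plan in which $\tau_Z$ has $r_Z$ tokens. The formula $\rel{Valid}_\pi$ uses the variables of the templates, together with position variables $o_{Z,0},\ldots,o_{Z,r_Z}$. For each $Z\in R$ it says that:
\begin{itemize}
\item the values of the variables of $\tau_Z$ form a filling;
\item $0=o_{Z,0}\le o_{Z,1}\le\cdots\le o_{Z,r_Z}=|\phi_Z|$;
\item for each $j$, the substring of $\phi_Z$ at positions $o_{Z,j-1}+1,\ldots,o_{Z,j}$ is within symbol distance $\delta_{Z,j}$ of the string denoted by the $j$th token.
\end{itemize}
This is a conjunction of atoms, whose relations have arity at most three and are computable in polynomial time. A satisfying tuple describes the norm obtained from $\alpha$ by replacing each $\phi_Z$, for $Z\in R$, by the formula that the filling of $\tau_Z$ spells. By \eqref{eq:split}, this norm is a candidate. By Lemma~\ref{lem:template} and \eqref{eq:split}, every candidate arises in this way from some plan.

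Let $\rel{True}(u,\sigma)$ say that $u\in\Pi$ is a formula that is true at $\sigma\in S$. For $b\in\{\top,\bot\}$, let $\rel{Ctx}_b(u,v,\sigma)$ say that $(u,v)\in\Pi^2$ is a context and that $ubv$ is true at $\sigma$. These relations are also computable in polynomial time. Define
\begin{align*}
\val_x(y)&=\rel{True}(x,y),\\
\val_{x\tau x'}(y)&=(\val_\tau(y)\wedge\rel{Ctx}_\top(x,x',y))\vee(\neg\val_\tau(y)\wedge\rel{Ctx}_\bot(x,x',y)),\\
\val_{(\tau\circ\tau')}(y)&=(\val_\tau(y)\circ\val_{\tau'}(y))\qquad\text{for }\circ\in\{\wedge,\vee\}.
\end{align*}
By induction on $\tau$, the quantifier-free formula $\val_\tau(y)$ holds under a filling iff the spelled formula is true at state $y$.

Finally, let a new variable $x_0$ select the plan, and let the unary relation $\rel{Is}_\pi$ hold only of $\pi$. The tuple $\bar x$ consists of $x_0$ and all variables used by any plan. Put
\[
\rel{Valid}=\bigvee_\pi(\rel{Is}_\pi(x_0)\wedge\rel{Valid}_\pi),
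\qquad
\theta_Z(y)=\bigvee_\pi(\rel{Is}_\pi(x_0)\wedge\val_{\tau_Z}(y))\quad(Z\in R),
\]
where $\tau_Z$ is taken from $\pi$. For $Z\notin R$, let $\theta_Z$ be the unary relation that holds of the states satisfying $\phi_Z$. The lengths of these formulas are bounded by a computable function of $m$.
\end{proof}

It matters here that an edit touches only one occurrence of a symbol. Suppose instead that an edit replaced all occurrences of a proposition by $\top$. Take the norm $\langle\phi,\top,\bot\rangle$ with $\phi$ monotone, and one negative trace consisting of the all-false state. Revision would then ask whether $\phi$ has a satisfying assignment with at most $m$ true variables. By Fact~\ref{fact:wsat}, this is \W{h}-hard for every $h$.

\subsection{Revisable Blocker}

\begin{theorem}\label{thm:symbol4}
If $B\in R$, then $R$-revision under the symbol distance is \W4-complete. Hardness holds even if the given norm misclassifies exactly one trace, and either some candidate is correct or no norm at all is correct.
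\end{theorem}
\begin{proof}
Membership follows from Lemmas~\ref{lem:encoding} and~\ref{lem:count}(iii).

For hardness we reduce from \Sel4. Below, $T$ ranges over the sets $T_{abd}$. We form a choice system whose options are subsets of $V$, namely all sets $T$, all sets $V_i\setminus T$, and all singletons. Choosing an option $U$ is meant to say that the transversal meets $U$. The conflicts are:
\begin{itemize}
\item[(C1)] $\{\{u\},\{v\}\}$, for distinct $u,v$ in the same class [at most one element of a class is selected];
\item[(C2)] $\{T,V_1\setminus T,\ldots,V_k\setminus T\}$, for each $T$ [if $T$ is met, the selected elements are not all outside $T$].
\end{itemize}
The demands are:
\begin{itemize}
\item[(D1)] for each $i$, one with the alternatives $\{\{v\}\}$ for $v\in V_i$ [some element of $V_i$ is selected];
\item[(D2)] for each $T$ and $i$, one with the alternative $\{V_i\setminus T\}$ and the alternatives $\{\{v\}\}$ for $v\in V_i\cap T$ [that element is outside $T$ or inside $T$];
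\item[(D3)] for each $a$, one that has for each $b$ the alternative consisting of all options $T_{abd}$ with these values of $a$ and $b$ [$\Phi_4$ holds].
\end{itemize}
Let $L=V\cup\{c,e\}$. In $s$ only $c$ is true, in $t$ only $e$ is true, and in $\sigma_U$ exactly the propositions of $V\setminus U$ are true. The instance consists of the sample of this system, the norm $\alpha_0=\langle c,e,\bot\rangle$ and $m=4k-3$. It is computed in polynomial time, and $\alpha_0$ misclassifies one trace by Lemma~\ref{lem:choice}(a).

Suppose a transversal $K=\{v_1,\ldots,v_k\}$, with $v_i\in V_i$, satisfies $\Phi_4$. Let $Y$ be the set of options that meet $K$. It meets (D1) and avoids (C1) because $K$ is a transversal. It meets (D2) because $v_i$ lies in $V_i\setminus T$ or in $V_i\cap T$, and it meets (D3) by $\Phi_4$. If $T\in Y$, then some $v_i$ lies in $T$, and so $V_i\setminus T\notin Y$. Hence $Y$ avoids (C2), and is a solution. The formula $\bigwedge K$ is false at $s$ and $t$, and is true at $\sigma_U$ iff $U\cap K=\emptyset$, that is, iff $U\notin Y$. By Lemma~\ref{lem:choice}(b), $\langle c,e,\bigwedge K\rangle$ is correct. Its symbol distance from $\alpha_0$ is $4k-3$.

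Conversely, suppose that some norm, at any distance, is correct. By Lemma~\ref{lem:choice}(c) there is a solution $Y$. By (D1) and (C1), each class $V_i$ has exactly one element $v_i$ with $\{v_i\}\in Y$. Let $K=\{v_1,\ldots,v_k\}$. We claim that every $T\in Y$ meets $K$. If not, then $Y$ contains no singleton $\{v\}$ with $v\in T$, so (D2) gives $V_i\setminus T\in Y$ for every $i$. But then $Y$ includes the conflict (C2) for $T$. This proves the claim, and (D3) now shows that $K$ satisfies $\Phi_4$.
\end{proof}

\subsection{Fixed Blocker}

\begin{theorem}\label{thm:symbol3}
If $B\notin R$, then $R$-revision under the symbol distance is \W3-complete.
\end{theorem}
\begin{proof}
Take the encoding of Lemma~\ref{lem:encoding}, and let $\rel{Open}$ hold of the windows that are open for $\alpha$. A window $y$ is violating iff
\[
\rel{Open}(y)\wedge\theta_C(\first(y))\wedge\theta_E(\last(y)).
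\]
Each atom that mentions $\first(y)$ or $\last(y)$ can be replaced by an atom in $y$, using a new relation of the same arity. Lemma~\ref{lem:count}(ii) gives membership in \W3.

For hardness we reduce from \Sel3. By symmetry, assume $C\in R$. Let $L=V\cup\{e\}$. In $t$ only $e$ is true, and for $U\subseteq V$, exactly the propositions of $V\setminus U$ are true in $\sigma_U$. Let $\alpha=\langle\bot,e,\bot\rangle$ and $m=4k-3$. The sample consists of:
\begin{itemize}
\item the negative trace $(\sigma_\emptyset,t)$ and the positive traces $(\sigma_\emptyset)$ and $(t)$ [the condition holds at $\sigma_\emptyset$ and the end holds at $t$];
\item for each $i$, the positive trace $(\sigma_{V_i},t)$ [the condition mentions a member of $V_i$];
\item for each $a$, a negative trace listing the states $\sigma_{T_{ab}}$ for all $b$, followed by $t$ [$\Phi_3$ holds].
\end{itemize}

For a transversal $K$, the formula $\bigwedge K$ is false at $t$, and is true at $\sigma_U$ iff $U\cap K=\emptyset$. So the candidate $\langle\bigwedge K,e,\bot\rangle$ is correct iff $K$ satisfies $\Phi_3$. It remains to show that every correct candidate $\langle\phi'_C,\phi'_E,\bot\rangle$ is equivalent to one of this form.

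The violating window of $(\sigma_\emptyset,t)$ is the full window, because $(\sigma_\emptyset)$ and $(t)$ are positive. Hence $\sigma_\emptyset\models\phi'_C$ and $t\models\phi'_E$, and so $\sigma_{V_i}\not\models\phi'_C$ for each $i$. The states $\sigma_\emptyset$ and $\sigma_{V_i}$ differ only on $V_i$. Therefore $\phi'_C$ mentions a member of every class.

Suppose $\phi'_C$ has $n\ge k$ leaves and $g$ negations. It has $3(n-1)$ brackets and binary connectives, and so at least $k+3(n-1)+g$ symbols other than $\bot$. Each of these costs an edit. Since $m=4k-3$, we get $n=k$ and $g=0$, and no edit is left for the end, so $\phi'_E=e$. Thus $\phi'_C$ is a monotone formula whose propositions form a transversal $K$. It is true when all of $K$ is true, as at $\sigma_\emptyset$, and false when any one member of $K$ is false, as at $\sigma_{V_i}$. By monotonicity it is equivalent to $\bigwedge K$.
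\end{proof}

\section{Complexity of Related Problems}

In the reductions for Theorems~\ref{thm:state3} and~\ref{thm:symbol4}, a negative instance has no correct norm at all. This makes them applicable to other distances, to synthesis and to approximation.

\begin{corollary}
If $B\in R$, then $R$-revision under the disjunct distance is NP-complete for $m=1$.
\end{corollary}
\begin{proof}
One added or removed disjunct can be guessed, and the result checked, in polynomial time. For hardness, use the polynomial-time reduction of Theorem~\ref{thm:symbol4} from the NP-hard problem \Sel4. Replacing the blocker $\bot$ by $\bigwedge K$ adds one disjunct.
\end{proof}

\begin{corollary}
Deciding whether a sample has a correct norm whose three formulas have at most $m$ symbols in total, with parameter $m$, is \W4-complete.
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:template} and~\ref{lem:encoding} do not require the strings being revised to be formulas. Apply them with $R=\{C,E,B\}$ to three empty strings. The candidates are then the norms with at most $m$ symbols, and Lemma~\ref{lem:count}(iii) gives membership. For hardness, use the sample of Theorem~\ref{thm:symbol4} with $m=4k-1$.
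\end{proof}

\begin{corollary}
Let $B\in R$. Suppose an fpt algorithm outputs a correct norm, at any distance from the given one, whenever some candidate is correct. If the distance is the state distance, then $\FPT=\W3$. If it is the symbol distance, then $\FPT=\W4$.
\end{corollary}
\begin{proof}
Run the algorithm, within its time bound, on the instances constructed for Theorem~\ref{thm:state3} or Theorem~\ref{thm:symbol4}, and accept iff it outputs a correct norm. This is an fpt algorithm for \Sel3 or \Sel4, respectively.
\end{proof}

Finally, we consider samples whose traces are short. Here the choice of distance decides whether revision is fixed-parameter tractable, assuming $\FPT\ne\W2$.

\begin{theorem}
Fix $\ell\ge2$, let $R=\{C,E,B\}$, and consider samples whose traces have length at most $\ell$. Under the state distance, $R$-revision is solvable in time $(3\ell)^m\,n^{O(1)}$ on inputs of size $n$. Under the symbol distance it is \W2-complete.
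\end{theorem}
\begin{proof}
For the state distance, start from $\Delta=\emptyset$. If the norm obtained by the flips in $\Delta$ is correct, accept. Otherwise take a misclassified trace. Every superset of $\Delta$ that gives a correct norm contains a further flip at a state of this trace. There are at most $3\ell$ such flips, and we branch on them to depth $m$.

For the symbol distance, take the encoding of Lemma~\ref{lem:encoding}. Whether a trace $y$ is violating is a fixed Boolean combination of the statements ``$y$ has length $i$'' and $\theta_Z(y[i])$, for $i\le\ell$. Atoms that mention $y[i]$ are replaced by new relations, which are false when $y$ is shorter than $i$. Lemma~\ref{lem:count}(i) gives membership in \W2.

For hardness we reduce from hitting set. Take $L$, $t$, $\sigma_U$, $\alpha=\langle\bot,e,\bot\rangle$ and $m=4k-3$ as in Theorem~\ref{thm:symbol3}. The only negative trace is $(\sigma_\emptyset,t)$. The positive traces are $(\sigma_\emptyset)$, $(t)$, and $(\sigma_{T_a},t)$ for each $a$. If $K$ is a hitting set of size at most $k$, then $\langle\bigwedge K,e,\bot\rangle$ is a correct candidate.

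Conversely, for a correct candidate, the full window of $(\sigma_\emptyset,t)$ is violating and that of $(\sigma_{T_a},t)$ is not. So $\phi'_C$ or $\phi'_B$ distinguishes $\sigma_\emptyset$ from $\sigma_{T_a}$, and must mention a member of $T_a$. The members of $V$ occurring in these two formulas therefore form a hitting set. A formula with $r$ occurrences of propositions is at distance at least $4r-3$ from $\bot$. If the two formulas have $r$ occurrences in total, then $4r-6\le4k-3$, and so $r\le k$.
\end{proof}

\section{Conclusions}

We have classified the minimal revision of a single conditional norm, parameterized by the state distance or the symbol distance, for every choice of revisable formulas. The level reached in the W-hierarchy reflects what must be inspected once the changes have been guessed: every trace, then some window of that trace, then every state of that window. All three steps are needed when the wording of the blocker may change, unless $\W3=\W4$. Unless the relevant classes collapse to \FPT, a small distance alone does not make revision fixed-parameter tractable, whereas a small state distance together with short traces does.

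Our lower bounds for the symbol distance use many propositions. We leave open its complexity when the number of propositions is logarithmic in the size of the input.

\end{document}
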